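# Cluster-aware Rounding: The Optimal Clustering Error of Relational Knowledge Distillation for Every Class Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational knowledge distillation (RKD) trains a student to reproduce the pairwise similarities of a teacher. Dong, Miller, Lei and Ward (2023) interpreted RKD as spectral clustering and stated a clustering error bound of order $\alpha/\lambda_{K+1}$, where $\alpha$ is the weight of inter-class edges and $\lambda_{K+1}$ is a Laplacian eigenvalue. Their bound assumes a margin for the learned student and, for inexact students, an eigengap. In this work, we remove both assumptions and determine the optimal error. We start with a randomized rounding that refits the last layer of any student without labels, and bound its expected error by an explicit function of the class proportions. For exact students, we show that this function is the minimax error of label-free clustering, up to a universal constant, for every vector of class proportions. In particular, an imbalance ratio $B$ costs at most a factor $O(\log(2+B))$, whatever the number of classes. Finally, we give a counterexample to the margin-based bound for the student's unmodified predictions.

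## 1 Introduction

Pretrained models carry information about which inputs belong together, and extracting it can save most of the cost of labeling. Relational knowledge distillation (Park et al., 2019) does so by asking a student to match the teacher's similarities on unlabeled pairs.

Dong et al. (2023) explained this through the graph that the teacher induces on the population. For $K$ classes, their main theorem (Theorem 4.1) bounds the clustering error of a minimizer of the RKD loss by
$$2\max\{\beta^2/\gamma^2,1\}\cdot\alpha/\lambda_{K+1}.$$
The quantities $\alpha$ and $\lambda_{K+1}$ describe the teacher. In contrast, $\beta$ and $\gamma$ are a norm bound and a margin assumed of the *learned student*, and RKD does not control them. For a student with excess loss $\Delta$, their Theorem 4.3 also pays $\Delta$ divided by an eigengap. This leads to our first question:

> *How accurately does RKD learn clustering when nothing is assumed about the student?*

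**(RKD learns clustering without margins or eigengaps.)** Let $\pi_1\ge\dots\ge\pi_K>0$ be the class proportions. Let $m_\pi(\varepsilon)$ be the largest number of classes with total mass at most $\varepsilon$, and define
$$\Phi_\pi(\varepsilon)=\min\Big\{1-\pi_1,\ \min_{1\le j\le K}\Big[\sum_{k=2}^{j}\pi_k+\varepsilon\log\Big(2+\frac{m_\pi(\varepsilon)}{j}\Big)\Big]\Big\}.\tag{1}$$
We show that a random affine last layer, computed without labels, has expected clustering error
$$O\Big(\Phi_\pi\Big(\frac{\alpha+\pi_2\Delta}{\lambda_{K+1}}\Big)\Big)$$
for every student (Section 4). For balanced classes this is $O((\alpha+\Delta/K)/\lambda_{K+1})$. The margin assumption is no substitute for refitting, because the earlier bound can fail even when that assumption holds (Proposition 4.4).

Real class distributions often have long tails, and then (1) can be much larger than $\varepsilon$. So we ask:

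> *Which class distributions make clustering harder, and by how much?*

**(The rate is optimal for every class distribution.)** For every $\pi$, no label-free method has worst-case error below a constant times $\Phi_\pi(\alpha/\lambda_{K+1})$, even with access to the whole teacher graph (Section 5). The rate has several regimes:

- It is $O(\varepsilon)$ when $\varepsilon<\pi_K$.
- It is $O(\varepsilon\log(2+\pi_2/\pi_K))$ for every $K$, so one dominant class costs nothing.
- It is $\Theta(\varepsilon\log(1/\varepsilon))$ when $\pi_k\propto k^{-1/2}$, $\varepsilon$ is small and $K\ge\varepsilon^{-2}$.

The mechanism is that each rare class the teacher fails to isolate frees one eigenvector. The freed eigenvectors can describe many competing ways to split the frequent classes.

**(Few labels suffice afterwards.)** With $n$ labels, the clustering becomes a classifier whose expected error is at most twice the clustering error plus $K/n$ (Section 6).

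## 2 Related Works

**Relational distillation and contrastive learning.** We use the model and error measure of Dong et al. (2023), whose graph builds on that of HaoChen et al. (2021). The latter work and Saunshi et al. (2022) analyze linear probes trained *with* labels. Their bounds for approximate minimizers also involve eigengaps.

**Spectral clustering.** Peng et al. (2017) and Mizutani (2021) analyze spectral $k$-means when every class has conductance at most $\lambda_{K+1}/\mathrm{poly}(K)$. Macgregor and Sun (2022) need only a constant ratio, for nearly balanced classes. For arbitrary sizes, the analysis of W. Li et al. (2026) gives a misclassified mass of order $\pi_1\sum_k\mathrm{cond}_k/\lambda_{K+1}$, where $\mathrm{cond}_k$ is the conductance of class $k$. This can be as large as $(\pi_1/\pi_K)\,\alpha/\lambda_{K+1}$.

These works match clusters to classes one-to-one, whereas we use majority labels. For that measure, our theorem recovers their rates and reduces the dependence on imbalance from linear to logarithmic (Remark 4.3). Higher-order Cheeger inequalities (Lee et al., 2014; Y. Li, 2026) address a different task, that of finding some $K$ sparse cuts.

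**Low-energy embeddings.** Kwok et al. (2013) approximate a scalar function of low energy by a step function with $O(k)$ values. Oveis Gharan and Trevisan (2013) cover most of a vector-valued embedding by $2k$ small sets, losing a factor $\log^2k$. Theirs is the closest precursor of our Lemma D.2.

Our proofs borrow the rounding of Charikar et al. (2002), the dual program used by Jain and Vazirani (2001), variable-bandwidth kernels in the style of Paciorek and Schervish (2003), and the radial projection of Lee et al. (2014). We also use the classical ground-state transform and the no-regret approach to games (Freund and Schapire, 1999).

## 3 Problem Setup

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $|v|_\Gamma^2=v^\top\Gamma v$. For a vector-valued function $g$ on the population, $\|g\|^2=\mathbb E|g(x)|^2$, and operators act on $g$ coordinatewise.

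### 3.1 Clustering on the Population-induced Graph

Let $\mathcal X$ be finite with $|\mathcal X|>K\ge2$. The graph has symmetric weights $w_{xx'}\ge0$ summing to one, and $P(x)=w_x=\sum_{x'}w_{xx'}>0$. The teacher kernel is $k_\psi(x,x')=w_{xx'}/(w_xw_{x'})$. Let $W$ be its integral operator on $L^2(P)$. The Laplacian $L=I-W$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and energy
$$\mathcal E(g)=\langle g,Lg\rangle=\tfrac12\sum_{x,x'}w_{xx'}|g(x)-g(x')|^2 .$$

**Assumption 3.1 (Teacher).** The kernel $k_\psi$ is positive semidefinite, so that $0\preceq L\preceq I$, and $\lambda:=\lambda_{K+1}>0$.

Dong et al. use both conditions, and we assume them throughout. The ground truth $y_*$ has classes $\mathcal X_k$ of mass $\pi_k$, in decreasing order. Set
$$\alpha=\tfrac12\sum_{y_*(x)\ne y_*(x')}w_{xx'},\qquad \mathrm{cond}_k=\frac{\mathcal E(1_{\mathcal X_k})}{\pi_k},\qquad m=\#\{k:\mathrm{cond}_k\ge\lambda/4\}.$$
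Thus $m$ counts the classes that the teacher fails to isolate. For integers $s\ge1$,
$$m\le m_\pi(8\alpha/\lambda),\qquad m_\pi(s\varepsilon)\le s\,(m_\pi(\varepsilon)+1).\tag{2}$$
The first inequality follows from $\sum_k\pi_k\mathrm{cond}_k=2\alpha$. The second holds because the $sr$ smallest classes weigh at least $s$ times as much as the $r$ smallest. Hence scaling $\varepsilon$ by a constant changes each bracket in (1) by at most a constant factor.

**Definition 3.2 (Clustering error).** For $h:\mathcal X\to[K]$, let
$$\mathrm{err}(h)=\min_{\tau:[K]\to[K]}P\big(\tau(h(x))\ne y_*(x)\big).$$

Majority labeling attains the minimum, so this is the clustering error of Dong et al. It never exceeds $1-\pi_1$.

### 3.2 Relational Knowledge Distillation

A student is any map $f:\mathcal X\to\mathbb R^K$. Its loss and excess loss are
$$R(f)=\mathbb E_{x,x'\sim P}\big(k_\psi(x,x')-f(x)^\top f(x')\big)^2,\qquad \Delta=R(f)-\min_{f':\mathcal X\to\mathbb R^K}R(f').$$
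So $\Delta$ covers approximation, sampling and optimization errors together. Let $B_f>0$ be an upper bound on $|f(x)|^2$. We use the teacher only through the $K\times K$ matrix
$$E_f=\tfrac12\,\mathbb E_{x,x'\sim P}\big[k_\psi(x,x')(f(x)-f(x'))(f(x)-f(x'))^\top\big].$$
It satisfies $\mathcal E(\Theta f)=\operatorname{tr}(\Theta^\top\Theta E_f)$ for every matrix $\Theta$.

## 4 Relational Knowledge Distillation as Label-free Clustering

### 4.1 Cluster-aware Rounding over Population

Without labels, we do not know which directions of the student's output encode the classes. The rounding therefore clusters against an adversary, who chooses a metric on the outputs and pays for its energy.

**Algorithm 1 (Cluster-aware rounding).** The parameters are $\theta>0$, $p\ge0$ and $T\in\mathbb N$. Let $\mathcal G=\{\Gamma:0\preceq\Gamma\preceq4pI,\ \operatorname{tr}\Gamma\le4\}$ and $\Gamma_1=0$. For $s=1,\dots,T$:

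1. Apply Lemma D.1 to the distance $\min\{1,|f(x)-f(x')|_{\Gamma_s}\}$ to get centers $c_{s,1},\dots,c_{s,K}\in f(\mathcal X)$.
2. Let $h_s(x)=\arg\min_k|f(x)-c_{s,k}|_{\Gamma_s}$, breaking ties by index. Define the concave functions
$$\ell_s(\Gamma)=\mathbb E\min\{1,|f(x)-c_{s,h_s(x)}|_\Gamma^2\},\qquad J_s(\Gamma)=\ell_s(\Gamma)-\theta\operatorname{tr}(\Gamma E_f).$$
3. Take a supergradient ascent step on $J_s$ from $\Gamma_s$ and project onto $\mathcal G$ to get $\Gamma_{s+1}$. The step size is given in Appendix A.3.

Return $h=h_s$ for a uniformly random $s\in[T]$.

Each $h_s$ is the argmax of $K$ affine functions of $f(x)$, so only the last layer changes. Each round takes time polynomial in $|\mathcal X|$.

**Theorem 4.1 (RKD with rounding, proof in Appendix A.3).** *There is a universal constant $C_0$ with the following property. Let $f$ be any student and $j\in[K]$. Suppose that $p\ge\pi_{j+1}$, where $\pi_{K+1}=0$, and that $\theta\ge C_0\log(2+m/j)/\lambda_{K+1}$. Then*
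$$\mathbb E\,\mathrm{err}(h)\lesssim\sum_{k=2}^j\pi_k+(j-1)p+\theta(\alpha+p\Delta)+\frac{\theta B_f}{\sqrt T}.$$

**Corollary 4.2 (Rate for every class distribution, proof in Appendix A.3).** *Let $\varepsilon=(\alpha+\pi_2\Delta)/\lambda_{K+1}$. For $p$ and $\theta$ depending only on $(\pi,\varepsilon,\lambda_{K+1})$,*
$$\mathbb E\,\mathrm{err}(h)\lesssim\Phi_\pi(\varepsilon)+\theta B_f/\sqrt T .$$

There are finitely many clusterings of $\mathcal X$, so a limit point of the output distributions as $T\to\infty$ satisfies these bounds without the last term. We omit that term in the next remark.

**Remark 4.3 (Special cases).** None of the following settings requires knowing $\alpha$ or $\Delta$.

1. If $\pi_2\le B\pi_K$, take $p=\pi_2$ and $\theta=C_0\log(2+B)/\lambda$. For $j=\max\{1,\lceil m/B\rceil\}$ we have $(j-1)\pi_2\le m\pi_K\le8\alpha/\lambda$, so
$$\mathbb E\,\mathrm{err}(h)\lesssim\log(2+B)\cdot\frac{\alpha+\pi_2\Delta}{\lambda_{K+1}}.$$
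2. Take $p=\pi_2$, $\theta=C_0\log(3)/\lambda$ and $j=\max\{1,m\}$. For $\Delta=0$, the error is $\lesssim\alpha/\lambda+\pi_2m\lesssim\pi_1\sum_k\mathrm{cond}_k/\lambda$. This recovers the rates in Section 2.
3. With no information about the classes, $p=1$ and $\theta=C_0\log(2+K)/\lambda$ give error $\lesssim\log(2+K)(\alpha+\Delta)/\lambda$.

For comparison, the term for inexact students in Dong et al. is at least $\Delta/(2\lambda_{K+1})$, and it requires $\Delta<(1-\lambda_K)^2$. Ours has no such restriction, and for balanced classes it is smaller by a factor of order $K$.

We next show that their margin assumption does not control the unmodified prediction $y_f=\arg\max_kf(\cdot)_k$. Let $M(f)$ be the set of points misclustered by $y_f$, and let $s_k$ maximize $f(\cdot)_k$ outside $M(f)$. Their assumption asks that $y_f(s_k)=k$, that the matrix with rows $f(s_k)$ be invertible with norm at most $\beta$, and that $f(s_k)_k-f(x)_k>\gamma$ for all $x\in M(f)$ with $y_f(x)\ne k$.

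**Proposition 4.4 (Margins do not suffice, proof in Appendix A.5).** *For $K=2$, there is a sequence of teachers and exact minimizers $f$ satisfying this assumption, with $\beta/\gamma=O(1)$, $\lambda_3\ge1/400$ and $\alpha\to0$, such that $\mathrm{err}(y_f)\ge1/6$. In each, $M(f)$ contains less than half of each class.*

Thus their Theorem 4.1 does not hold as stated. The proof of its key lemma treats the difference of an orthogonal and an oblique projection as a contraction. We do not use that lemma.

### 4.2 Cluster-aware Rounding on Unlabeled Samples

The rounding does not need the whole population. Given an even number $N$ of fresh unlabeled samples, replace $P$ by their empirical distribution and estimate $E_f$ by averaging over $N/2$ disjoint pairs.

**Theorem 4.5 (Rounding from samples, proof in Appendix A.4).** *Suppose $k_\psi\le B_k$ and $T=N$. Then Theorem 4.1 and Corollary 4.2 hold for the sampled algorithm, in expectation over the samples too, with the last term replaced by*
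$$\big(K\sqrt{\log K}+\theta B_fB_k\big)/\sqrt N .$$

## 5 Optimality for Every Class Distribution

**Theorem 5.1 (Lower bound, proof in Appendix B).** *For every $\pi$, every $\varepsilon>0$ and every $0<\lambda_0\le1/128$, there are a teacher with $\lambda_{K+1}\ge\lambda_0$ and a random ground truth with the following properties. The ground truth always has class proportions $\pi$ and $\alpha\le\varepsilon\lambda_0$. Every $h:\mathcal X\to[K]$ satisfies*
$$\mathbb E_{y_*}\mathrm{err}(h)\gtrsim\Phi_\pi(\varepsilon).$$

By averaging, the bound also applies to randomized methods that know the graph, $\pi$ and $\varepsilon$. Together with Corollary 4.2, it shows that $\Phi_\pi(\varepsilon)$ is the minimax error over instances with $\alpha/\lambda_{K+1}\le\varepsilon$, and that an exact RKD student attains it.

**Remark 5.2 (Randomization is needed).** We adapt Example 1.10 of Oveis Gharan and Trevisan (2014). Before normalization, take a center and $K$ hubs, each of mass $1$, and join the center to each hub with weight $1/(2K)$. Attach $K-2$ vertices of mass $K^{-2}$ to the first hub, each by half its mass. Self-loops carry the remaining mass. Functions vanishing on the hubs show that $\lambda_{K+1}\ge1/2$.

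Any fixed $h$ places some hub with another vertex of mass $1$. Let the classes be that hub, the light singletons, and the rest. Then $\mathrm{err}(h)\ge K\alpha\ge(K/2)\,\alpha/\lambda_{K+1}$.

## 6 Label Efficiency of Cluster-aware Rounding

Given $n$ i.i.d. labeled samples independent of $h$, assign to each cluster the label of the first sample that falls in it. Clusters with no sample get an arbitrary label.

**Proposition 6.1 (Label complexity, proof in Appendix C).** *The resulting classifier has expected error at most $2\,\mathbb E\,\mathrm{err}(h)+K/(en)$.*

With enough unlabeled data, the classification error is therefore $O(\Phi_\pi(\varepsilon)+K/n)$. Theorem 5.1 of Dong et al. gives an excess risk of order $\sqrt{\mu+K\log n/n}$ from a clustering error $\mu$.

## 7 Discussions, Limitations, and Future Directions

This work determines how accurately RKD can cluster from the quality of the teacher alone. The student needs no margin, and the answer depends on the class proportions through (1).

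Three limitations remain. The optimal $p$ and $\theta$ depend on $\pi$, $\lambda_{K+1}$ and the order of $\varepsilon$, and we have not given a fully adaptive rounding. Our lower bound does not address the dependence on $\Delta$ or $N$. Finally, we have not optimized the universal constants.

## A Proofs and Discussions for Section 4

Appendix A.1 shows that every embedding of low energy has $K$ good centers. Appendix A.2 shows that the classes are close to such an embedding in the span of the student. Appendix A.3 combines the two.

### A.1 Allocating Centers to Classes

**Lemma A.1 (Trimming).** *There is $\chi:\mathcal X\to[0,1]$ with $\mathbb E(1-\chi^2)\le8\alpha/\lambda$ and the following property. Let $V_k=\{x\in\mathcal X_k:\chi(x)>0\}$, and let $n_k$ be the number of eigenvalues below $\lambda/4$ of the form*
$$\mathcal E_k(\varphi)=\tfrac12\sum_{x,x'\in V_k}w_{xx'}\chi(x)\chi(x')|\varphi(x)-\varphi(x')|^2\quad\text{on }L^2(V_k,\chi^2P).$$
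*Then $\sum_kn_k\le K$ and $\sum_k(n_k-1)_+\le m$.*

*Proof.* Let $\mathcal E_D(\varphi)=\sum_k\mathcal E(\varphi1_{\mathcal X_k})=\langle\varphi,L_D\varphi\rangle$. Then $\mathcal E_D(1)=2\alpha$. Applying $(a-b)^2\le2a^2+2b^2$ on inter-class edges gives $\mathcal E\le2\mathcal E_D$.

Let $\chi$ minimize $\mathcal E_D(\chi)-\frac\lambda4\|\chi\|^2$ over $[0,1]^{\mathcal X}$. Comparison with the constant $1$ gives $\mathbb E(1-\chi^2)\le8\alpha/\lambda$. Where $\chi(x)>0$ it can be decreased, so optimality gives $L_D\chi(x)\le\frac\lambda4\chi(x)$. Expanding both sides verifies the ground-state identity
$$\mathcal E_D(\chi\varphi)=\sum_k\mathcal E_k(\varphi)+\mathbb E[\varphi^2\chi L_D\chi].$$
Therefore $\mathcal E(\chi\varphi)\le2\sum_k\mathcal E_k(\varphi)+\frac\lambda2\|\chi\varphi\|^2$. For nonzero $\varphi$ in the direct sum of the eigenspaces counted by the $n_k$, this is less than $\lambda\|\chi\varphi\|^2$. The min-max principle gives $\sum_kn_k\le K$.

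If $V_k\ne\emptyset$, constants show that $n_k\ge1$. If $V_k=\emptyset$, comparison of $\chi$ with $\chi+1_{\mathcal X_k}$ gives $\mathrm{cond}_k\ge\lambda/4$. So at least $K-m$ of the $n_k$ are positive, which proves the last claim. ∎

**Proposition A.2 (Quantization).** *Let $g:\mathcal X\to\mathbb R^K$ satisfy $\mathbb E\,gg^\top\preceq pI$. For every integer $j\ge1$, there is a set $C$ of at most $K$ points with*
$$\mathbb E\min\{1,\operatorname{dist}(g(x),C)^2\}\lesssim\frac{\alpha+\log(2+m/j)\,\mathcal E(g)}{\lambda}+(j-1)p .$$

*Proof.* Put $j_k=1$ if $n_k=1$, and $j_k=\lceil j(n_k-1)/m\rceil$ if $n_k>1$. Then $n_k/j_k\le1+m/j$. By Lemma A.1, the integer $\sum_k(j_k-1)$ is less than $j$.

On each nonempty $V_k$, apply Lemma D.2 with the measure $\chi^2P$, the form $\mathcal E_k$ and the parameters $(n_k,\lambda/4,j_k)$. Let $C$ be the union of the resulting sets, so that $|C|\le K$. Since $\sum_k\mathcal E_k(g)\le\mathcal E(g)$,
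$$\mathbb E\big[\chi^2\operatorname{dist}(g,C)^2\big]\lesssim\log(3+m/j)\,\mathcal E(g)/\lambda+(j-1)p .$$
The rest of the truncated cost is at most $\mathbb E(1-\chi^2)\le8\alpha/\lambda$. ∎

### A.2 Inexact Students without an Eigengap

**Lemma A.3 (Structure of a student).** *Every student $f$ has the following properties.*

1. *It splits as $f=f'+f''$, with $\mathbb E f'f'^\top\preceq2I$ and $\|f''\|^2\le2\Delta$.*
2. *Let $Y:\mathcal X\to\mathbb R^K$ satisfy $\mathbb E\,YY^\top\preceq pI$, $\|Y\|\le1$ and $\mathcal E(Y)\le2\alpha$. Then some $\Theta$ with $\Theta^\top\Theta\in\mathcal G$ satisfies*
$$\|Y-\Theta f\|^2\le32(\alpha+p\Delta)/\lambda,\qquad\mathcal E(\Theta f)\le34(\alpha+p\Delta).$$

*Proof.* Let $M$ be the operator with kernel $f(x)^\top f(x')$, so that $R(f)=\|W-M\|_F^2$. Let $(u_l)$ be an orthonormal eigenbasis of $M$, with eigenvalues $s_l\ge0$ that vanish for $l>K$. Let $\Pi$ project onto $u_1,\dots,u_K$.

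Put $\sigma=1-\lambda$, and let $A_+$ and $A_-$ be the positive and negative parts of $W-\sigma I$. Then
$$W-M=\sigma(I-\Pi)+(A_++\sigma\Pi-M)-A_- .$$
Expanding with $A_+A_-=0$ and $(I-\Pi)M=0$ shows that $R(f)$ equals a constant independent of $f$, plus
$$\|A_++\sigma\Pi-M\|_F^2+2\sigma\operatorname{tr}(A_+(I-\Pi))+2\operatorname{tr}(A_-M).$$
All three terms are nonnegative. They vanish when $\Pi$ projects onto the first $K$ eigenfunctions of $L$ and $M=A_++\sigma\Pi$, which some student achieves. Hence their sum is $\Delta$.

Let $(v_i)$ be an orthonormal eigenbasis of $L$, and put $a_i=(\lambda-\lambda_i)_+$. In coordinates,
$$\Delta=\sum_{i,\,l\le K}(a_i+\sigma-s_l)^2\langle v_i,u_l\rangle^2+\sum_{i,\,l>K}a_i(a_i+2\sigma)\langle v_i,u_l\rangle^2+2\operatorname{tr}(A_-M).\tag{3}$$

For the first claim, note that $a_i+\sigma\le1$. Thus (3) gives $\Delta\ge\sum_{s_l>2}(s_l-1)^2\ge\frac12\sum_{s_l>2}s_l$. The matrix $\mathbb Eff^\top$ has eigenvalues $s_1,\dots,s_K$. Take $f''$ to be the component of $f$ along its eigenvectors with eigenvalue above $2$.

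For the second claim, let $Q$ project onto the $v_i$ with $\lambda_i\le\lambda/2$. Let $\Pi'$ project onto the $u_l$ with $s_l\ge1/4$. If $\lambda_i\le\lambda/2$, then $a_i\ge\lambda/2$ and $a_i+\sigma\ge1/2$. If also $s_l<1/4$, the coefficient of $\langle v_i,u_l\rangle^2$ in (3) is at least $\lambda/16$. Using $\Pi'\preceq4M$ as well, we get
$$\|(I-\Pi')Q\|_F^2\le16\Delta/\lambda,\qquad\operatorname{tr}(A_-\Pi')\le2\Delta .$$

Let $G=\Pi'QY$. The map $b\mapsto b^\top f$ from $\mathbb R^K$ to $L^2(P)$ has a right inverse of norm at most $2$ on the range of $\Pi'$. So $G=\Theta f$ with $\|\Theta\|_{\rm op}^2\le4p$ and $\|\Theta\|_F^2\le4$. The first bound follows from
$$\|Y-QY\|^2\le4\alpha/\lambda,\qquad\|QY-G\|^2\le16p\Delta/\lambda .$$
Finally, $L=(\lambda I-A_+)+A_-$. The first summand is positive semidefinite and is dominated by both $L$ and $\lambda I$. Therefore
$$\mathcal E(G)\le2\mathcal E(QY)+2\lambda\|QY-G\|^2+p\operatorname{tr}(A_-\Pi')\le4\alpha+34p\Delta .\qquad∎$$

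### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Each round has a small payoff.** Fix $s$ and let $g=\Gamma_s^{1/2}f$. By Lemma A.3(1), $g=g'+g''$ with $\mathbb E\,g'g'^\top\preceq8pI$ and $\|g''\|^2\le8p\Delta$. Since $L\preceq I$, we have $\mathcal E(g')\le2\mathcal E(g)+16p\Delta$.

Apply Proposition A.2 to $g'$. With the same centers, the truncated cost of $g$ is at most twice that of $g'$, plus $2\|g''\|^2$. By Lemma D.1, the algorithm's centers cost at most $256$ times as much. So for a universal constant, which we take as $C_0\ge2$,
$$\ell_s(\Gamma_s)\le\frac{C_0\log(2+m/j)}{\lambda}\big(\mathcal E(g)+\alpha+p\Delta\big)+C_0(j-1)p .$$
Since $\mathcal E(g)=\operatorname{tr}(\Gamma_sE_f)$, the assumption on $\theta$ gives
$$J_s(\Gamma_s)\le\theta(\alpha+p\Delta)+C_0(j-1)p .\tag{4}$$
It also gives $\theta\ge1/\lambda\ge1$.

**Every fixed metric has a small average payoff.** We use the standard regret bound for projected supergradient ascent (Zinkevich, 2003). On a convex set of diameter at most $D$, for concave functions with supergradients of norm at most $\Lambda$, the step size $D/(\Lambda\sqrt T)$ gives average regret at most $D\Lambda/\sqrt T$. In Frobenius norm we may take $D=8$ and $\Lambda=(4+\theta)B_f$. Thus, for every $\Gamma\in\mathcal G$,
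$$\frac1T\sum_s\ell_s(\Gamma)\lesssim\theta\operatorname{tr}(\Gamma E_f)+\theta(\alpha+p\Delta)+(j-1)p+\frac{\theta B_f}{\sqrt T}.\tag{5}$$

**The ground truth defines one such metric.** Let $Y(x)=e_{y_*(x)}$ if $y_*(x)>j$, and $Y(x)=0$ otherwise. Since $p\ge\pi_{j+1}$, Lemma A.3(2) applies and provides $\Theta$.

Label cluster $k$ of $h_s$ by the point of $\{0,e_{j+1},\dots,e_K\}$ nearest to $\Theta c_{s,k}$, reading $0$ as class $1$. These points are at least $1$ apart. So a point $x$ outside classes $2,\dots,j$ is labeled correctly if both $|Y(x)-\Theta f(x)|$ and $|\Theta(f(x)-c_{s,h_s(x)})|$ are below $1/4$. By Markov's inequality,
$$\mathrm{err}(h_s)\le\sum_{k=2}^j\pi_k+16\|Y-\Theta f\|^2+16\,\ell_s(\Theta^\top\Theta).$$
Averaging over $s$ and applying (5) and Lemma A.3(2) proves Theorem 4.1.

For Corollary 4.2, let $j$ attain the inner minimum in (1). Take $p=\pi_{j+1}$ and $\theta=C_0\log(2+m_\pi(8\varepsilon)/j)/\lambda$. Then $p\le\pi_2$ and $(j-1)p\le\sum_{k=2}^j\pi_k$. The claim follows from (2) and $\mathrm{err}(h)\le1-\pi_1$. The same argument works for any upper bound on $\varepsilon$. ∎

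### A.4 Proof of Theorem 4.5

Let $D_1$ be the supremum of the absolute difference between the empirical and population means of $\min\{1,|f(x)-c_{h(x)}|_\Gamma^2\}$. The supremum is over all centers and all $\Gamma,\Gamma'\succeq0$, where $h$ is the nearest-center rule for $\Gamma'$.

The superlevel sets of these functions are described by $O(K^2)$ polynomial inequalities of degree at most $3$, with $O(K^2)$ real parameters. A class described by $s$ inequalities of degree $d$ with $k$ parameters has VC dimension at most $2k\log_2(8eds)$ (Goldberg and Jerrum, 1995). A class of VC dimension $v$ has expected uniform deviation $O(\sqrt{v/N})$ (Vershynin, 2018, Theorem 8.3.23). Integrating over levels gives $\mathbb ED_1\lesssim K\sqrt{\log K/N}$.

The estimate $\widehat E_f$ is an unbiased average of $N/2$ independent matrices of Frobenius norm at most $2B_fB_k$. Hence $D_2=\sup_{\Gamma\in\mathcal G}|\operatorname{tr}\Gamma(\widehat E_f-E_f)|$ satisfies $\mathbb ED_2\lesssim B_fB_k/\sqrt N$.

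Now repeat Appendix A.3 with $\Lambda=(4+2\theta B_k)B_f$, noting that $B_k\ge\mathbb Ek_\psi=1$. The centers from Proposition A.2 may be projected onto the range of $\Gamma_s^{1/2}$, so their empirical cost exceeds their population cost by at most $D_1$. Thus (4) holds for the empirical payoff with an extra term $256D_1+\theta D_2$. Returning to population quantities in (5) adds $O(D_1+\theta D_2)$. The last step is unchanged. ∎

### A.5 Proof of Proposition 4.4

Let $q=3/4$, $\eta\to0$ and $n=\lfloor1/(6\eta)\rfloor$. Consider the path $u,0,1,\dots,n$ with unnormalized masses and edge weights
$$w_u=16,\qquad w_i=8q^i,\qquad w_{u0}=\eta,\qquad w_{i,i+1}=q^i .$$
Self-loops carry the remaining mass. The weight matrix is diagonally dominant, hence positive semidefinite. The total mass increases to $48$. Let $\mathcal X_2=\{u\}$, so that $\alpha\le\eta$.

**Spectrum.** Suppose $g(0)=0$. Put $a^2=\sum_iq^ig(i)^2$ and $b^2=\sum_{i<n}q^i(g(i+1)-g(i))^2$. The triangle inequality gives $q^{-1/2}a\le a+b$, so $b^2\ge8a^2/400$. By the min-max principle, $\lambda_3\ge1/400$ and $\lambda_2\ge\eta/16$.

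The centered indicator of $u$ has Rayleigh quotient at most $\eta/8$. So $\lambda_2\le\eta/8$, and after normalization this function is within $O(\sqrt\eta)$ of a unit second eigenfunction. Choosing the sign of that eigenfunction $v$, we get $v(u)\to-\sqrt2$ and $v(0),v(1)\to1/\sqrt2$.

By Sturm's oscillation theorem, $v$ changes sign exactly once along the path and $v(n)\neq0$. Summing the eigenvalue equation over $l>i$ gives
$$q^i\big(v(i+1)-v(i)\big)=8\lambda_2\sum_{l>i}q^lv(l).$$
So $v$ is strictly increasing, with these increments between $6\lambda_2v(0)$ and $24\lambda_2v(n)$. For small $\eta$, it follows that $\frac{18}{17}v(0)\le v(n)\le2v(0)$.

**Student.** Let $\tilde v=\sqrt{1-\lambda_2}\,v$. Choose $\vartheta\in(\pi/4,\pi/2)$ with $\tan(\vartheta-\pi/4)=(\tilde v(0)+\tilde v(1))/2$, and set
$$f=(\cos\vartheta+\tilde v\sin\vartheta,\ \sin\vartheta-\tilde v\cos\vartheta).$$
This is an orthogonal transformation of $(1,\tilde v)$, so it minimizes $R$. Its predicted clusters are $\{1,\dots,n\}$ and $\{u,0\}$. Hence $M(f)=\{0\}$, which has mass at least $1/6$ and is about a quarter of $\mathcal X_1$.

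The first coordinate of $f$ increases along the path and the second decreases. So $s_1=n$ and $s_2=u$. Their outputs are bounded, linearly independent and correctly predicted. Both $f(n)_1-f(0)_1$ and $f(u)_2-f(0)_2$ are bounded away from zero, so $\beta/\gamma=O(1)$. ∎

## B Proof of Theorem 5.1

**Reductions.** It suffices to construct an instance with $\lambda_{K+1}\ge1/128$, $\alpha\le\varepsilon$ and error $\gtrsim\Phi_\pi(\varepsilon)$. To see this, apply the construction to $\varepsilon/128$, replace $L$ by $128\lambda_0L$ by moving weight to self-loops, and use (2).

Write $\bar m=m_\pi(\varepsilon)$, $S_j=\pi_2+\dots+\pi_{j+1}$ and $b_j=\varepsilon\log(2+\bar m/j)$. We claim that
$$\Phi_\pi(\varepsilon)\le2\max_{1\le j<K}\min\{S_j,b_j\}.$$
If $S_j<b_j$ for all $j$, use $\Phi_\pi\le S_{K-1}$. Otherwise, take the first $j$ with $S_j\ge b_j$ and use $\Phi_\pi\le S_{j-1}+b_j$. So we fix $j$, put $S=S_j$ and $r=\bar m/j$, and aim for error $\gtrsim\min\{S,b_j\}$.

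**Vertices and labels.** Let $I=\{i\ge1:2i\le j+1,\ \pi_{2i}\ge S/(4j)\}$. The even-indexed classes carry at least half of $S$, so $S/4\le\sum_{i\in I}\pi_{2i}\le S$.

For $i\in I$, create a cube $Q_i=\{0,1\}^{d_i}$ with total mass $\nu_i=\delta\pi_{2i}$, spread uniformly. The values $\delta\le1$ and $d_i$ are chosen below. Draw independent uniform coordinates $\iota_i\in[d_i]$, and give $x\in Q_i$ the label $2i-x_{\iota_i}$. Each class also has one *hub* vertex carrying its remaining mass. The class proportions are then exactly $\pi$.

Group the classes into the pairs $\{2i-1,2i\}$, $i\in I$, and singletons. Fix $h$. Say that a cluster *serves* a group if its majority label lies in that group with probability above $1/2$. Each cluster serves at most one group. Let $N_i$ be the number of clusters serving pair $i$.

**Claim.** *If $N_i\le e^{d_i/8}/2$, the expected error on $Q_i$ is at least $\nu_i/16$.*

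A vertex whose cluster does not serve its group is misclustered with probability at least $1/2$. So we may assume that three quarters of $Q_i$ lie in serving clusters.

Condition on all coordinates except $\iota_i$. Each serving cluster defines a word in $\{0,1\}^{d_i}$, whose $l$-th bit is the one its majority label predicts when $\iota_i=l$. The bit is arbitrary if that label is outside the pair. By Hoeffding's inequality, at most a fraction $N_ie^{-d_i/8}\le1/2$ of $Q_i$ lies within Hamming distance $d_i/4$ of one of these words. Hence a quarter of $Q_i$ is misclustered with probability at least $1/4$, which proves the claim.

**Case 1: $r\le C_1$, for a large universal constant $C_1$.** Take $\delta=\min\{1,\varepsilon/S\}$ and $d_i=\lceil8\log(2K)\rceil$. Join each $x\in Q_i$ to the hub of class $2i$ with weight $w_x/4$, and put the remaining mass on self-loops.

The weight matrix is diagonally dominant, and $\alpha\le\varepsilon$. Functions vanishing on the hubs show that $\lambda_{K+1}\ge1/4$. Since $N_i\le K$, the claim gives error at least $\delta S/64\gtrsim\min\{S,b_j\}$.

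**Case 2: $r>C_1$.** Take
$$\delta=\min\{1,b_j/S\},\qquad n=\lfloor\bar m/2\rfloor,\qquad k_i=\lfloor n\pi_{2i}/S\rfloor,\qquad d_i=\lceil8\log(2k_i^2)\rceil .$$
For large $C_1$,
$$k_i\ge\frac{\bar m\pi_{2i}}{3S}\ge\frac r{12},\qquad\log(2+r)\le d_i\le20\log k_i,$$
and the $n+1$ smallest classes are unpaired. The graph has three kinds of components, all positive semidefinite.

- The hubs of the $n+1$ smallest classes form one component with a constant kernel. It has one zero eigenvalue, and its other eigenvalues equal $1$.
- The other $K-n-1$ hubs have only self-loops.
- On $Q_i$, the walk resamples a uniformly random coordinate. Its Laplacian eigenvalues are $|A|/d_i$ for $A\subseteq[d_i]$. The number below $1/128$ is at most $(128e)^{d_i/128}\le e^{d_i/20}\le k_i$.

Since $\sum_ik_i\le n$, at most $K$ eigenvalues lie below $1/128$. Moreover, $\alpha\le\varepsilon/2+\sum_i\nu_i/(4d_i)\le\varepsilon$.

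We may assume that the expected error is below $b_j/2$. Then the unserved singleton classes have total mass below $b_j$. By (2), there are at most $(\bar m+1)\lceil\log(2+r)\rceil$ of them. Every other singleton class uses up a cluster, so
$$\sum_iN_i\le2|I|+(\bar m+1)\lceil\log(2+r)\rceil\le3\bar m\log r .$$
If $N_i>k_i^2$, then $N_i>r\bar m\pi_{2i}/(36S)$. The sum of $\pi_{2i}$ over such indices is therefore at most $108S\log r/r\le S/8$. The claim applies to all other cubes, whose total mass is at least $\delta S/8$. The expected error is thus at least $\delta S/128=\min\{S,b_j\}/128$. ∎

## C Proof of Proposition 6.1

We follow the argument of Cover and Hart (1967). Fix $h$ and a cluster of mass $a$ with class frequencies $(q_k)$. The event that it receives no sample contributes at most $a(1-a)^n\le1/(en)$ to the error. Otherwise its label has distribution $(q_k)$, and it contributes $a(1-\sum_kq_k^2)\le2a(1-\max_kq_k)$. Sum over the clusters. ∎

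## D Technical Lemmas

Let $d$ be a pseudometric on a finite set $Z$. Let $V\subseteq Z$ carry positive weights $\mu$, and let $n\ge1$. Define
$$\mathrm{LP}=\min\Big\{\sum_{x\in V,\,c\in Z}\mu_x\kappa_{xc}d(x,c)^2:\ \sum_c\kappa_{xc}=1,\ \ 0\le\kappa_{xc}\le o_c,\ \ \sum_co_c\le n+\tfrac12\Big\}.$$
The extra half center will control a dual variable. The rounding of Charikar et al. (2002) tolerates it, as we now check.

**Lemma D.1 (Rounding).** *One can find in polynomial time $C\subseteq V$ with $|C|\le n$ and $\sum_x\mu_xd(x,C)^2\le64\,\mathrm{LP}$. This is at most $256$ times the cost of any $n$ centers in any pseudometric space containing $Z$.*

*Proof.* For an optimal solution, let $e(x)^2=\sum_c\kappa_{xc}d(x,c)^2$. Scan $V$ in increasing order of $e$. Assign $x$ to an earlier representative within distance $4e(x)$ if there is one, and otherwise make $x$ its own representative. If $M_i$ is the mass assigned to representative $i$, then $\sum_iM_ie(i)^2\le\mathrm{LP}$. We are done unless there are $n+r$ representatives with $r\ge1$.

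Let $s_i>4e(i)$ be the distance from $i$ to the nearest other representative. By Markov's inequality,
$$q_i:=\sum_{c:\,d(i,c)\ge s_i/2}\kappa_{ic}\le4e(i)^2/s_i^2\le1/4 .$$
The open balls of radius $s_i/2$ are disjoint, so $\sum_i(1-q_i)\le n+\frac12$. Hence $\sum_iq_i\ge r/2$.

With ties broken by a fixed order on pairs, the nearest-neighbor graph is a forest. One of its two color classes has $\sum4q_i\ge r$, where each $4q_i\le1$. So its $r$ smallest values of $M_is_i^2$ sum to at most $\sum4q_iM_is_i^2\le16\,\mathrm{LP}$. Delete these representatives. Their nearest neighbors survive, so the total cost is at most $2\cdot16\,\mathrm{LP}+2\cdot16\,\mathrm{LP}$.

For the last claim, moving each center to its nearest point of $V$ at most doubles every distance. ∎

**Lemma D.2 (Energy controls quantization).** *Let $\mathcal E'(\varphi)=\frac12\sum_{x,x'\in V}\omega_{xx'}|\varphi(x)-\varphi(x')|^2$ with $\omega\ge0$. Suppose this form has at most $n$ eigenvalues below $\lambda'>0$ on $L^2(\mu)$. Let $g:V\to\mathbb R^K$ satisfy $\int gg^\top d\mu\preceq pI$. For every integer $j\ge1$, there is a set $C$ of at most $n$ points with*
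$$\int\operatorname{dist}(g,C)^2d\mu\lesssim\log(2+n/j)\,\frac{\mathcal E'(g)}{\lambda'}+(j-1)p .$$

*Proof.* Let $Z=V\cup\{*\}$, $g(*)=0$ and $d(x,x')=|g(x)-g(x')|$. By Lemma D.1, it suffices to bound $\mathrm{LP}$.

**A Lipschitz dual solution.** By duality, there are $a:V\to[0,\infty)$ and $z\ge0$ such that, with $A=\int a\,d\mu$,
$$\mathrm{LP}=A-(n+\tfrac12)z,\qquad\int\big(a(x)-d(x,c)^2\big)_+d\mu(x)\le z\quad\text{for all }c\in Z.\tag{6}$$
Fix $z$, and among such $a$ choose one minimizing $\int a^2d\mu$. We show that $\sqrt a$ is $1$-Lipschitz.

Suppose $\sqrt{a(x)}>\sqrt{a(x')}+d(x,x')$. Lower $a(x)$ by $\delta/\mu_x$ and raise $a(x')$ by $\delta/\mu_{x'}$, with $\delta>0$ small enough to preserve this inequality. In each constraint, the term of $x'$ rises by at most $\delta$. If it rises at all, the triangle inequality shows that the term of $x$ falls by exactly $\delta$. So (6) still holds while $\int a^2d\mu$ decreases, a contradiction.

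**A kernel from the dual solution.** Put $t=20\log(2+n/j)$ and $\eta=e^{-t/5}=(2+n/j)^{-4}$. Define $\rho$ and $\zeta$ as follows.

- If $j=1$, let $\rho=\sqrt a$ and $\zeta\equiv1$.
- If $j\ge2$, let $\rho=\min\{\sqrt a,|g|\}$ and $\zeta(x,x')=\langle\hat g(x),\hat g(x')\rangle^2$. Here $\hat g=g/|g|$, or any unit vector where $g=0$.

In both cases $\rho$ is $1$-Lipschitz. For a pair $x,x'$, abbreviate $\rho=\rho(x)$, $\rho'=\rho(x')$ and $d=d(x,x')$. Set
$$u(x,x')=\Big(\frac{2\rho\rho'}{\rho^2+\rho'^2+d^2}\Big)^t,\qquad H(x,x')=\rho\rho'\,u\,\zeta,$$
with $u=0$ when $\rho\rho'=0$. The kernel $u$ is a positive multiple of
$$\int_0^\infty s^{t-1}\,(\rho^te^{-s\rho^2})(\rho'^te^{-s\rho'^2})\,e^{-sd^2}ds,$$
so it is positive semidefinite. By the Schur product theorem, $H(x,x')=\langle\Psi(x),\Psi(x')\rangle$ for some Euclidean map $\Psi$, and $|\Psi|=\rho$.

Bernoulli's inequality gives $2\rho\rho'(1-u)\le t((\rho-\rho')^2+d^2)\le2td^2$. When $j\ge2$, we also have
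$$2\rho\rho'(1-\zeta)\le4|g(x)||g(x')|\big(1-\langle\hat g(x),\hat g(x')\rangle\big)\le2d^2 .$$
Hence
$$|\Psi(x)-\Psi(x')|^2=(\rho-\rho')^2+2\rho\rho'(1-u\zeta)\le(2t+3)d^2 .$$
View $H$ as an operator on $L^2(\mu)$. Let $\Pi$ project onto the eigenfunctions of $\mathcal E'$ with eigenvalue below $\lambda'$. Then
$$\operatorname{tr}H-n\|H\|_{\rm op}\le\int|(I-\Pi)\Psi|^2d\mu\le\frac{\mathcal E'(\Psi)}{\lambda'}\le\frac{(2t+3)\,\mathcal E'(g)}{\lambda'}.\tag{7}$$

**The operator norm.** For $\rho>0$, the AM–GM inequality gives $u\le(1+v)^{-t/2}$, where $v=d^2/\rho^2$. If $v\le1/2$, this is at most $(1+v)^{-2}\le1-v$. Otherwise it is at most $\eta$. Therefore
$$\rho(x)^2u(x,x')\le\big(a(x)-d^2\big)_++\eta\rho(x)^2 .$$
For any $\varphi$, we have $2|\rho\rho'\varphi(x)\varphi(x')|\le\rho^2\varphi(x')^2+\rho'^2\varphi(x)^2$. Together with symmetry and (6), this yields
$$\|H\|_{\rm op}\le\max_{x'}\int\rho(x)^2u\,\zeta\,d\mu(x)\le z+\eta\max_{x'}\int\rho(x)^2\zeta\,d\mu(x).\tag{8}$$

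**The case $j=1$.** Here $\operatorname{tr}H=A$ and $\|H\|_{\rm op}\le z+\eta A$. Since $\mathrm{LP}\ge0$, (6) gives $A\le(2n+1)(A-nz)$. Also $n(2n+1)\eta\le1/2$. So the left side of (7) is at least $(A-nz)/2\ge\mathrm{LP}/2$.

**The case $j\ge2$.** The constraint in (6) at $c=*$ gives $\operatorname{tr}H\ge A-z$. Moreover,
$$\int\rho(x)^2\zeta\,d\mu(x)\le\int\langle g(x),\hat g(x')\rangle^2d\mu(x)\le p,$$
so (8) gives $\|H\|_{\rm op}\le\min\{p,z+\eta p\}$.

If $z>2p$, the left side of (7) is at least $A-z-nz/2\ge\mathrm{LP}$. If $z\le2p$, then since $n\eta\le j$, it is at least
$$\mathrm{LP}-z/2-n\eta p\ge\mathrm{LP}-(j+1)p\ge\mathrm{LP}-3(j-1)p .$$

In every case, (7) gives the required bound on $\mathrm{LP}$. ∎
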